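\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\set}[1]{\ensuremath{\{#1\}}}
\newcommand{\Count}{\mathrm{Count}}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}

\begin{document}
\sloppy

\title{The \textsc{RegularGcc} Matrix Constraint:\\ Sharp Hardness Thresholds and a Dichotomy for Automata with a Neutral Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Thresholds and a Dichotomy for \textsc{RegularGcc}}
\institute{}
\maketitle

\begin{abstract}
The \textsc{RegularGcc} constraint asks for a matrix whose rows are accepted by an automaton and whose columns meet cardinality bounds. De Haan, Narodytska and Walsh proved that propagating it is NP-hard for one automaton with 4 states and 3 values, one of which is neutral (it never affects acceptance). We classify every fixed automaton with a neutral value. After unusable values are discarded, domain consistency is polynomial if the automaton only counts one value, or all values but one, and the permitted counts have no gap of length two or more. In every other case it is NP-hard. When the columns only bound one particular value from above, we obtain a second dichotomy, for all automata in which some value permutes the states. We also find the smallest hard automata. Bound consistency is NP-hard with 2 states and 2 values. With upper bounds on one particular value only, that size is polynomial, and one more state or one more value allows NP-hardness. Finally, 2 columns suffice for NP-hardness if the number of values is unrestricted.
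\end{abstract}

\section{Introduction}

A roster is a matrix with a row for each employee and a column for each day. The working rules are often stated by an automaton, and the daily demand by a global cardinality constraint (\textsc{Gcc}). The \textsc{RegularGcc} matrix constraint is the conjunction of the two \cite{BCFP,KNQW}. De Haan, Narodytska and Walsh \cite[Theorem~1]{HNW} showed that enforcing bound consistency on it is NP-hard for an automaton with 4 states and 3 values, even if the columns only bound one particular value from above. They also proved hardness for 5 columns. Later work gives network flow algorithms for some rostering rules \cite{SBCV}, hardness results for others \cite{HHZ,NP}, and hardness results for grids with regular constraints in both directions \cite{Fenner}. We know of no result that determines the smallest hard automata, or that classifies a general family of automata.

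We do both here. The automaton of \cite{HNW} has a \emph{neutral} value, one that can be inserted into or deleted from any word without affecting acceptance. A day off is neutral for any rule that looks only at the sequence of shifts worked, and the notion is standard in the theory of regular languages \cite{BILST}. Our main result, Theorem~\ref{thm:main}, determines the complexity of domain consistency for every automaton with such a value. Only certain counting rules are tractable. Theorem~\ref{thm:second} treats the restricted columns of \cite{HNW}, for the larger class of automata in which some value permutes the states. Corollary~\ref{cor:thresholds} gives the exact numbers of states and values at which hardness begins, among all automata, and Theorem~\ref{thm:columns} lowers 5 columns to 2.

Our algorithms are reductions to general factors \cite{Cornuejols} and to matroid intersection \cite{Edmonds}. With two values, one of them neutral, the main result amounts to the known gap criterion for general factors. What is new is the treatment of larger alphabets, where one column can tie three rows together whatever the details of the automaton. The idea of obtaining such a three-way link from the failure of an exchange property comes from Feder's work on constraints with bounded fan-out \cite{Feder}.

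\section{Intractable cases}

Let $L$ be a regular language over a finite set $\Sigma$ of values. An instance of \textsc{RegularGcc}$(L)$ is an $R\times C$ matrix of cells, each with a nonempty domain contained in $\Sigma$, and bounds $0\le l_{c,v}\le u_{c,v}\le R$ for each column $c$ and value $v$. A solution picks a value from each domain so that every row is in $L$, and $v$ occurs between $l_{c,v}$ and $u_{c,v}$ times in column $c$. The language is fixed, except in Theorem~\ref{thm:columns}. As in \cite{HNW}, automata are deterministic and complete (DFAs), so a rejecting sink counts as a state.

Domain consistency (DC) requires that each value in each domain is part of a solution. Bound consistency (BC) refers to a total order on $\Sigma$. It requires that the least and greatest value of each domain are each part of a solution when all domains are widened to intervals. Both can be enforced by polynomially many satisfiability tests, and for BC these tests involve only interval domains. Conversely, enforcing DC decides satisfiability, and so does enforcing BC if all domains are intervals.

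A cell is \emph{fixed} if its domain is a singleton and \emph{open} otherwise. In the reductions of this section, column bounds count open cells only. Adding the number of fixed occurrences turns them into ordinary bounds. Bounds that we do not mention are trivial.

We begin with two direct reductions.

\begin{theorem}\label{thm:twotwo}
There is a DFA with $2$ states and $2$ values for which BC on \textsc{RegularGcc} is \textsc{NP}-hard to enforce.
\end{theorem}
\myproof
The initial state is rejecting and the other state is accepting. Value $0$ leads to the initial state, and value $1$ swaps the states. A word is thus accepted iff its final run of $1$'s has odd length.

We reduce from Hitting Set \cite{GJ}. Given $E_1,\ldots,E_m\subseteq\set{1,\ldots,n}$ and $k\le n$, we ask for a set of at most $k$ elements that meets every $E_j$. The matrix has $n$ rows and $2m+2$ columns. Column $1$ is fixed to $0$. For $1\le j\le m$, column $2j$ is open in the rows of $E_j$ and needs at least one $0$. Column $2m+1$ is open in all rows and allows at most $k$ zeros. All other cells are fixed to $1$. A row is accepted iff its last $0$ is in an odd column.

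$(\Rightarrow)$ Given a solution, let $H$ be the set of rows with a $0$ in column $2m+1$. Then $|H|\le k$. Some row of $E_j$ has a $0$ in column $2j$. This row needs a later $0$ in an odd column, so it is in $H$.

$(\Leftarrow)$ Given a hitting set $H$ with $|H|\le k$, put $0$ in the open cells of the rows in $H$, and $1$ in the other open cells. The last $0$ of each row is in column $2m+1$ or column $1$, and all bounds hold.
\myqed

This reduction uses one row per element. By the lower bound for Hitting Set in \cite{Cygan}, the strong exponential time hypothesis therefore excludes time $(2-\varepsilon)^R(RC)^{O(1)}$ for this automaton, for every $\varepsilon>0$. Time $2^R(RC)^{O(1)}$ is attained by scanning the cells column by column, storing the state of each row and the counts in the current column.

The hardness results for 5 columns in \cite[Theorems~3 and~4]{HNW} use the \textsc{Sequence} constraint saying that at least one of any two adjacent cells has a value in a given set. Two columns are enough. As in \cite{HNW}, the number of values grows with the instance.

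\begin{theorem}\label{thm:columns}
With an unrestricted number of integer values, BC on \textsc{SequenceGcc} is \textsc{NP}-hard to enforce for $2$ columns. This holds for the row constraint ``at least one value is even'', which has a DFA with $2$ states.
\end{theorem}
\myproof
We reduce from SAT, with variables $p_1,\ldots,p_n$ and clauses numbered $0,\ldots,m-1$. There is a row $(i,t)$ for $1\le i\le n$ and $0\le t<2m$. Rows $(i,2j)$ and $(i,2j+1)$ belong to clause $j$, and their literals are $p_i$ and $\neg p_i$ respectively.

Let $o_i=(2m+2)i$. The first cell of row $(i,t)$ has domain $\set{o_i+t,o_i+t+1}$. Column $1$ must contain each $o_i+t$ with $0<t<2m$ exactly once. This holds iff, for each $i$, the first cells of the rows $(i,t)$ all take their smaller value or all take their larger value. We read these two options as $p_i$ being true and false. The first cell of a row is then even iff its literal is true.

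The second cell of a row of clause $j$ has domain $\set{2j,2j+1}$ if its literal occurs in the clause, and $\set{2j}$ otherwise. Column $2$ must contain each $2j+1$ at least once. A row can supply $2j+1$ iff its literal occurs in clause $j$ and is true. So there is a solution iff the formula is satisfiable.
\myqed

With one column, the row constraints are unary and we are left with a single \textsc{Gcc}, which is polynomial \cite{Regin}.

To handle whole classes of automata we use a common gadget. Call $e\in\Sigma$ a \emph{padding value} if, for some $p\ge1$, we have $ue^pv\in L\Leftrightarrow uv\in L$ for all words $u,v$. Neutral values are the case $p=1$. Any value that permutes the states of the DFA is a padding value, with $p$ the order of the permutation.

A \emph{fork} for $L$ is a matrix with domains, row language $L$ and column constraints, in which three open cells are designated as \emph{ports} $1$, $2$ and $3$. The ports lie in three different columns, and these columns have no constraint and no other open cell. The domain of each port is split into \emph{on} and \emph{off} values, such that:
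\begin{itemize}
\item[(F1)] some solution has all ports on, and some solution has all ports off;
\item[(F2)] every solution with port $1$ on has ports $2$ and $3$ on.
\end{itemize}

\begin{lemma}\label{lem:fork}
Suppose that $L$ has a padding value and a fork. Then satisfiability is \textsc{NP}-hard for matrices with row language $L$ in which each column is of one of these kinds:
\begin{itemize}
\item[(a)] it has no open cell and no constraint;
\item[(b)] its open cells and its constraint copy those of a column of the fork that contains no port;
\item[(c)] its open cells are one to three copies of some port $i$, of which at least one (if $i=1$) or at most one (if $i=2,3$) must be on.
\end{itemize}
\end{lemma}
\myproof
We reduce from 3D Matching. We have disjoint sets $W_1,W_2,W_3$ of size $n$ and triples $T\subseteq W_1\times W_2\times W_3$, and ask for $n$ disjoint triples. The problem remains NP-hard when each element is in at least one and at most three triples \cite{GJ}.

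Let $e$ and $p$ be as in the definition of a padding value. The matrix consists of consecutive blocks of columns, one for each column $j$ of the fork. If column $j$ contains port $i$, then block $j$ has one \emph{active} column for each element of $W_i$, constrained as in (c). Otherwise it has one active column for each triple, constrained like column $j$. Between consecutive active columns of a block we insert $p-1$ further columns.

Each triple $t$ gets its own copy of the rows of the fork. Column $j$ of this copy is placed in block $j$. It goes in the active column of the $i$th element of $t$ if it contains port $i$, and in the active column of $t$ if it contains no port. All remaining cells are fixed to $e$. In each block, the numbers of added cells before and after a copied cell are multiples of $p$. So a padded row is in $L$ iff the corresponding row of the fork is. A solution of the matrix therefore consists of one solution of the fork per triple, subject only to the constraints in (c).

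$(\Rightarrow)$ Given a solution, select the triples whose port $1$ is on. They cover $W_1$, so there are at least $n$ of them. By (F2), no two share an element of $W_2$ or $W_3$. Hence there are exactly $n$, and they are disjoint in $W_1$ as well.

$(\Leftarrow)$ Given $n$ disjoint triples, use (F1) to turn all their ports on and all other ports off. Each column of kind (c) then has exactly one port on.
\myqed

We will use the following observation to obtain interval domains. If all open cells of a \textsc{Gcc} column have the same domain $D$, we can replace $D$ by $\Sigma$ and give the values outside $D$ the upper bound $0$. We call such a column \emph{uniform}.

We now construct forks from very little information about $L$. A value is \emph{usable} if it occurs in some word of $L$. For values $x,y$, write $x\rhd y$ if there are words $u,v$ with $uxv\in L$ and $uyv\notin L$. The next lemma provides a row that reports the use of $y$ in one cell to a second cell.

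\begin{lemma}\label{lem:wire}
Suppose that $L$ has a neutral value, $x\rhd y$, and $y$ is usable. Then there are words $w,w'\in L$ of equal length and positions $i\ne j$ such that $w_i=x$, $w'_i=y$, $w_j\neq w'_j$, and $w'$ is the only word of $L$ in $\prod_k\set{w_k,w'_k}$ with $y$ at position $i$.
\end{lemma}
\myproof
Take $uxv\in L$ with $uyv\notin L$, and take $u'yv'\in L$. By inserting neutral values we may assume that $|u|=|u'|$ and $|v|=|v'|$. Let $w=uxv$ and $i=|u|+1$. Among the words of $L$ of length $|w|$ with $y$ at position $i$, let $w'$ differ from $w$ in the fewest positions. Since $uyv\notin L$, it differs from $w$ at some $j\ne i$. Any other word of the product with $y$ at position $i$ is strictly closer to $w$, and so is not in $L$.
\myqed

A \emph{zigzag} of $L$ is a tuple $(a,b,c,d)$ of usable values with
\[ b\rhd a,\qquad b\rhd c,\qquad d\rhd c,\qquad a\ne c,\qquad b\ne d. \]
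The four values are distinct, except that $d=a$ is allowed.

\begin{theorem}\label{thm:zigzag}
If $L$ has a neutral value and a zigzag, then for some order of the values BC on \textsc{RegularGcc}$(L)$ is \textsc{NP}-hard to enforce, even with at most $3$ open cells per column.
\end{theorem}
\myproof
We build a fork with three rows. Rows $1$, $2$ and $3$ come from Lemma~\ref{lem:wire}, applied to $b\rhd c$, $b\rhd a$ and $d\rhd c$ respectively. Each row has its own words $w,w'$ and its own positions $i,j$, and its $k$th cell has domain $\set{w_k,w'_k}$. The cell at position $j$ is the port of the row. The on value is $w_j$ in row $1$, and $w'_j$ in rows $2$ and $3$.

We place the cells at position $i$ of the three rows in a common column, the \emph{hub}. Every other cell gets a column of its own, to the left or right of the hub, so that the order within each row is kept. The remaining cells are fixed to the neutral value. The hub cells are
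\[ h_1\in\set{b,c},\qquad h_2\in\set{a,b},\qquad h_3\in\set{c,d}. \]
If $d=a$, we widen the domain of $h_3$ to $\set{a,b,c}$. The hub allows at most one $b$ and needs at least one $c$. No other column is constrained.

For (F1), let rows $1,2,3$ take their words $w,w',w'$. Then $(h_1,h_2,h_3)=(b,a,c)$ and all ports are on. If they take $w',w,w$ instead, then $(h_1,h_2,h_3)=(c,b,d)$ and all ports are off. In both cases the hub contains exactly one $b$ and one $c$.

For (F2), suppose that port $1$ is on. Row $1$ is then not its word $w'$, so $h_1\ne c$ by Lemma~\ref{lem:wire}. Thus $h_1=b$. The bound on $b$ gives $h_2=a$, and the bound on $c$ then gives $h_3=c$. By Lemma~\ref{lem:wire}, rows $2$ and $3$ equal their words $w'$. So ports $2$ and $3$ are on.

Now apply Lemma~\ref{lem:fork}. Each port has a single on value, so all column constraints are \textsc{Gcc} constraints. Every column has at most three open cells, and all columns other than the copies of the hub are uniform. Order $\Sigma$ so that it starts with $a<b<c$, followed by $d$ if $d\ne a$. The hub domains are then intervals too.
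\myqed

A second kind of fork occurs in counting rules. For $A\subseteq\Sigma$ and $S\subseteq\mathbb{N}$, let $\Count(A,S)$ be the set of words in which the number of positions with a value in $A$ belongs to $S$. We say that $S$ has a \emph{long gap} if two consecutive elements of $S$ differ by at least $3$. The next lemma is the usual hardness argument for general factors \cite{Cornuejols} in our notation.

\begin{lemma}\label{lem:gap}
Let $L=\Count(A,S)$, where $\emptyset\ne A\ne\Sigma$ and $S$ has a long gap. For every order of the values, BC on \textsc{RegularGcc}$(L)$ is \textsc{NP}-hard to enforce, even with at most $3$ open cells per column.
\end{lemma}
\myproof
Take $a\in A$ and $e\notin A$. Then $e$ is neutral. Let $s$ and $s+g$ be consecutive elements of $S$ with $g\ge3$. Consider one row with $s$ cells fixed to $a$ and $g$ cells with domain $\set{a,e}$. It is accepted iff all its open cells are equal. Choosing three of them as ports, with on value $a$, gives a fork. All columns produced by Lemma~\ref{lem:fork} are uniform.
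\myqed

We turn to the weaker column constraints of \cite[Theorem~1]{HNW}. Fix $B\subseteq\Sigma$, and a family $\mathcal{D}$ of nonempty subsets of $\Sigma$ that includes the singletons. In \textsc{RegularAtMost}$(L,B,\mathcal{D})$, all domains belong to $\mathcal{D}$, and the only constraint on column $c$ is that at most $u_c$ of its cells have a value in $B$, where $0\le u_c\le R$. When $\mathcal{D}$ consists of all nonempty sets, this problem captures DC. When $\mathcal{D}$ consists of the intervals of an order, it captures BC. The setting of \cite{HNW} is the latter, with $|B|=1$.

For a sequence of domains $\pi=(D_1,\ldots,D_n)$, let $\mathcal{I}(\pi)$ be the family of sets $J\subseteq\set{1,\ldots,n}$ such that some word of $L$ in $\prod_kD_k$ avoids $B$ at all positions of $J$. This family is closed under taking subsets. We call $(L,B,\mathcal{D})$ \emph{matroidal} if, for every sequence $\pi$ over $\mathcal{D}$, the family $\mathcal{I}(\pi)$ is empty or consists of the independent sets of a matroid.

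A nonempty family $\mathcal{I}$ closed under subsets is a matroid iff the augmentation axiom holds for all $I,J\in\mathcal{I}$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ \cite[Theorem~39.1]{Schrijver}. Hence $(L,B,\mathcal{D})$ fails to be matroidal iff there are a sequence $\pi$ over $\mathcal{D}$, a set $K$ of positions, and distinct positions $i,j,k\notin K$ with
\begin{equation}\label{eq:obstruction}
K\cup\set{i},\ K\cup\set{j,k}\in\mathcal{I}(\pi),\qquad
K\cup\set{i,j},\ K\cup\set{i,k}\notin\mathcal{I}(\pi).
\end{equation}

\begin{theorem}\label{thm:nonmatroid}
If $L$ has a padding value and $(L,B,\mathcal{D})$ is not matroidal, then satisfiability of \textsc{RegularAtMost}$(L,B,\mathcal{D})$ is \textsc{NP}-hard.
\end{theorem}
\myproof
Take $\pi,K,i,j,k$ as in (\ref{eq:obstruction}). The fork is one row with domains $\pi$. The columns in $K$ have upper bound $0$, and the others are unconstrained. Fixed cells in $K$ avoid $B$ because $K\in\mathcal{I}(\pi)$. Port $1$ is cell $i$, which is on when its value is outside $B$. Ports $2$ and $3$ are cells $j$ and $k$, each of which is on when its value is in $B$.

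The two sets excluded in (\ref{eq:obstruction}) give (F2). A word witnessing $K\cup\set{i}$ has port $1$ on, and hence all ports on. A word witnessing $K\cup\set{j,k}$ has ports $2$ and $3$ off, and hence all ports off. This gives (F1), and shows that the ports are open.

Apply Lemma~\ref{lem:fork}. At least one of $t$ copies of port $1$ is on iff at most $t-1$ of them have a value in $B$. So all column constraints are upper bounds on $B$. All domains are singletons or come from $\pi$.
\myqed

The automaton of \cite{HNW} accepts the words over $\set{-1,0,1}$ that do not contain both $1$ and $-1$. For $B=\set{0}$ and $\pi=(\set{0,1},\set{0,1},\set{-1,0})$, the maximal members of $\mathcal{I}(\pi)$ are $\set{1,2}$ and $\set{3}$. They differ in size, so we recover Theorem~1 of \cite{HNW}. The same happens in smaller automata.

\begin{corollary}\label{cor:small}
Suppose that the columns only bound one particular value from above. BC on \textsc{RegularGcc} is \textsc{NP}-hard to enforce for a DFA with $2$ states and $3$ values, and for a DFA with $3$ states and $2$ values.
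\end{corollary}
\myproof
We apply Theorem~\ref{thm:nonmatroid} with $B=\set{1}$ and interval domains.

First, add a neutral value $2$ to the DFA of Theorem~\ref{thm:twotwo}. For $\pi=(\set{0,1},\set{1},\set{0,1},\set{1,2})$, the accepted words are $1112$, $0111$, $1101$ and $0101$. The maximal members of $\mathcal{I}(\pi)$ are $\set{4}$ and $\set{1,3}$.

Second, take the states $\mathbb{Z}_3$, with initial state $0$ and accepting state $1$. Value $0$ acts as $q\mapsto q+1$ and value $1$ as $q\mapsto-q$. Both are permutations. The accepted words of length three are $001$, $011$ and $110$. With three open cells, the maximal members of $\mathcal{I}(\pi)$ are therefore $\set{1,2}$ and $\set{3}$.
\myqed

\section{Tractable cases}

We next give algorithms for the cases that these reductions leave. The first uses a theorem of Cornu\'ejols \cite{Cornuejols}. Suppose that each vertex of a graph has a list of permitted degrees, and that no list has a long gap. Then one can decide in polynomial time whether some set of edges (a \emph{factor}) gives every vertex a permitted degree.

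\begin{theorem}\label{thm:count}
Let $L=\Count(A,S)$ be regular, where $S$ has no long gap and $\min(|A|,|\Sigma\setminus A|)\le1$. Then DC on \textsc{RegularGcc}$(L)$ can be enforced in polynomial time.
\end{theorem}
\myproof
It suffices to decide satisfiability. If $A=\emptyset$ or $A=\Sigma$, acceptance depends only on $C$, and we test each \textsc{Gcc} separately. Otherwise $A$ or its complement is a singleton $\set{z}$. A row is then accepted iff its number of values other than $z$ lies in $S'$, where $S'$ is either $S\cap[0,C]$ or the image of this set under $s\mapsto C-s$. In both cases $S'$ has no long gap. We build a graph as follows.
\begin{itemize}
\item Each row $r$ has a vertex $\rho_r$ with list $S'$.
\item Each column $c$ has a vertex $\delta_c$ whose list is the interval $[U_c-R+l_{c,z},\ U_c-R+u_{c,z}]$, where $U_c=\sum_{v\ne z}u_{c,v}$.
\item Each column $c$ and value $v\neq z$ have a vertex $\gamma_{c,v}$ with list $\set{u_{c,v}}$. It is joined to $\delta_c$ by $u_{c,v}-l_{c,v}$ parallel edges.
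\item Each cell $(r,c)$, with domain $D$, has two vertices $\alpha,\beta$ with list $\set{1}$. There is an edge $\rho_r\alpha$, an edge $\alpha\beta$ if $z\in D$, and an edge $\beta\gamma_{c,v}$ for each $v\in D\setminus\set{z}$.
\end{itemize}
At a cell, a factor uses either $\alpha\beta$ alone, or $\rho_r\alpha$ and exactly one edge $\beta\gamma_{c,v}$. We read these choices as the values $z$ and $v$. They correspond exactly to the values in $D$. The degree of $\rho_r$ is permitted iff row $r$ is in $L$.

Let $n_{c,v}$ be the number of cells of column $c$ with value $v$. The vertex $\gamma_{c,v}$ needs exactly $u_{c,v}-n_{c,v}$ of its parallel edges, which is possible iff $l_{c,v}\le n_{c,v}\le u_{c,v}$. The degree of $\delta_c$ is then $U_c-R+n_{c,z}$, which is permitted iff $l_{c,z}\le n_{c,z}\le u_{c,z}$. So a factor exists iff the matrix has a solution.

No list has a long gap. To obtain a simple graph, replace each parallel edge by a path of three edges whose inner vertices have list $\set{1}$. A factor uses both end edges of such a path or neither.
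\myqed

For the weaker column constraints we use matroid intersection. No padding value is needed.

\begin{theorem}\label{thm:matroid}
If $(L,B,\mathcal{D})$ is matroidal, then satisfiability of \textsc{RegularAtMost}$(L,B,\mathcal{D})$ can be decided in polynomial time.
\end{theorem}
\myproof
Let $\pi_r$ be the sequence of domains in row $r$. We can test $J\in\mathcal{I}(\pi_r)$ by removing $B$ from the domains in $J$ and computing the reachable states from left to right. If some $\mathcal{I}(\pi_r)$ is empty, there is no solution. Otherwise we define two matroids on the cells. The first is the direct sum of the $\mathcal{I}(\pi_r)$. The second allows at most $R-u_c$ cells from each column $c$.

Given a solution, choose $R-u_c$ cells that avoid $B$ in each column $c$. They form a common independent set of size $\sum_c(R-u_c)$. Conversely, a common independent set of this size has exactly $R-u_c$ cells in column $c$, so the words that witness its independence in the rows form a solution. A largest common independent set can be found in polynomial time from independence tests \cite{Edmonds}.
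\myqed

This covers the automata just below those of Corollary~\ref{cor:small}.

\begin{theorem}\label{thm:smalleasy}
Suppose that the columns only bound one particular value from above. For every DFA with $2$ states and $2$ values, DC on \textsc{RegularGcc} can be enforced in polynomial time.
\end{theorem}
\myproof
Let $\Sigma=\set{0,1}$ and $B=\set{1}$. We verify the hypothesis of Theorem~\ref{thm:matroid}. Take $\pi$ with $\mathcal{I}(\pi)\ne\emptyset$, and consider the accepted words $w$ that fit $\pi$. Let $Z(w)$ be the set of open positions where $w$ has a $1$. A set is in $\mathcal{I}(\pi)$ iff it avoids the positions fixed to $1$ and some inclusion-minimal $Z(w)$. If there is only one minimal $Z(w)$, this gives a matroid with one basis. If all minimal $Z(w)$ are singletons, it gives a matroid whose circuits are their union and the individual positions fixed to $1$. We show that one of these two situations holds. Each value acts on the states as a constant map or as a permutation.

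Suppose that $0$ acts as a constant map. If none of our words contains $0$, there is only one word. Otherwise take one whose last $0$ is as far right as possible, and set all earlier open cells to $0$. The resulting word $w$ is accepted, and $Z(w)\subseteq Z(w')$ for every other word $w'$ under consideration.

Suppose instead that $0$ acts as a permutation, and let $|Z(w)|\ge2$. If $1$ acts as a constant map, we can change the first position of $Z(w)$ to $0$ without changing the final state. If $1$ acts as a permutation, we can change two positions of $Z(w)$ to $0$, since permutations of two states commute and square to the identity. So every minimal $Z(w)$ has at most one element. Either $\emptyset$ is the only minimal set, or all are singletons.
\myqed

\section{Necessary and sufficient conditions}

We can now show that the two preceding sections leave no automaton with a neutral value unclassified. We may assume that every value is usable. An unusable value can be deleted from all domains, and there is no solution if a domain becomes empty or a column demands that value.

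\begin{theorem}\label{thm:main}
Let $L$ be a regular language with a neutral value, in which every value is usable.
\begin{itemize}
\item[(i)] If $L=\Count(A,S)$ for some $A$ with $\min(|A|,|\Sigma\setminus A|)\le1$ and some $S$ without a long gap, then DC on \textsc{RegularGcc}$(L)$ can be enforced in polynomial time. So can BC, for every order of the values.
\item[(ii)] Otherwise satisfiability is \textsc{NP}-complete, even with at most $3$ open cells per column. Enforcing DC is \textsc{NP}-hard, and so is enforcing BC for some order of the values.
\end{itemize}
\end{theorem}
\myproof
Part (i) follows from the satisfiability test of Theorem~\ref{thm:count}. In part (ii), membership in NP is clear. We show that Theorem~\ref{thm:zigzag} or Lemma~\ref{lem:gap} applies.

Write $x\preceq y$ if $x\rhd y$ fails, that is, if $uxv\in L$ implies $uyv\in L$ for all words $u,v$. This is a preorder on $\Sigma$. Call $x$ and $y$ \emph{equivalent} if $x\preceq y$ and $y\preceq x$. Equivalent values can replace each other in any word, and $\preceq$ is a partial order on the classes.

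Suppose that there are at least three classes. Take three pairwise inequivalent values. Let $b$ be maximal among them, let $c$ be minimal among the other two, and let $a$ be the third. Then $b\rhd a$, $b\rhd c$ and $a\rhd c$. So $(a,b,c,a)$ is a zigzag.

Suppose that there are two classes, each with at least two values. Since the classes are different, we can name them $P$ and $Q$ so that $x\rhd y$ for all $x\in P$ and $y\in Q$. Distinct $b,d\in P$ and distinct $a,c\in Q$ then form a zigzag.

Suppose that there is one class. Then every value is neutral. As $L$ is nonempty, $L=\Sigma^*=\Count(\emptyset,\set{0})$, which falls under (i).

In the remaining case there are two classes, and one is a singleton. One of the two consists of the neutral values. Let $A$ be the other, and let $a\in A$. Deleting the neutral values from a word and replacing all other values by $a$ does not affect membership in $L$. Hence $L=\Count(A,S)$ with $S=\set{k\mid a^k\in L}$. Since (i) does not apply, $S$ has a long gap, and Lemma~\ref{lem:gap} applies.
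\myqed

The criterion can be read off the minimal DFA. Two values are equivalent iff they have the same transitions, and $S$ is found by following a single value from the initial state. In particular, every rule that has a neutral value and depends at all on the order of the shifts makes DC NP-hard.

We also obtain the complexity of DC for all DFAs with two states, over any set of values. We may assume that $L\neq\emptyset$ and that exactly one state is accepting. If some value fixes both states, it is neutral and Theorem~\ref{thm:main} applies. Otherwise each value is a swap or a constant map. If all are of the same kind, acceptance depends only on the length or only on the last value, and the columns can be solved separately. If both kinds occur, the reduction of Theorem~\ref{thm:twotwo} applies, with the last column removed when the chosen constant map leads to the accepting state.

The reference to the order of the values in part (ii) cannot be dropped, unless $\mathrm{P}=\mathrm{NP}$.

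\begin{example}
Let $L$ consist of the words over $\set{a,b,e}$ with at most one $a$ and at least one value other than $e$. The value $e$ is neutral. We have $a,b,ab\in L$ and $e,aa\notin L$, so there are three classes and DC is NP-hard. Yet BC is polynomial for the order $b<e<a$.

A word is in $L$ iff we can mark exactly one position so that the marked value is in $\set{a,b}$ and all unmarked values are in $\set{b,e}$. We choose the marks first, and restrict the domains accordingly. Cells fixed to $a$ must be marked, and cells fixed to $e$ must not. A \textsc{Gcc} on column $c$ is then satisfiable iff, for every $T\subseteq\Sigma$, the number of restricted domains contained in $T$ is at most $\min(\sum_{v\in T}u_{c,v},\,R-\sum_{v\notin T}l_{c,v})$. These are Hall's conditions for the upper and the lower bounds, and augmenting paths extend a matching that meets the lower bounds to one that covers all cells.

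Let $X$, $Y$ and $Z$ be the sets of cells in the column with domains $\set{b,e}$, $\set{e,a}$ and $\Sigma$. With interval domains there are no other open cells. For $T=\set{b}$, $\set{e}$, $\set{a}$, $\set{b,e}$ and $\set{a,b}$, the condition bounds the number of marks in $X$, $Y$, $Y$, $Y\cup Z$ and $X\cup Y\cup Z$ respectively. For other $T$ it does not depend on the marks. These sets of cells form a laminar family, and the rows form another. The incidence matrix of the union of two laminar families is totally unimodular \cite{Schrijver}, so linear programming decides whether suitable marks exist.
\end{example}

For the weaker column constraints we get a dichotomy for more automata. It applies to DC, and separately to BC under each order.

\begin{theorem}\label{thm:second}
Let $L$ be accepted by a DFA in which some value permutes the states. Satisfiability of \textsc{RegularAtMost}$(L,B,\mathcal{D})$ is polynomial if $(L,B,\mathcal{D})$ is matroidal, and \textsc{NP}-complete otherwise. It is decidable which case holds.
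\end{theorem}
\myproof
The dichotomy follows from Theorems~\ref{thm:nonmatroid} and~\ref{thm:matroid}. For $D\subseteq\Sigma$, let $\tau(D)$ be the relation containing the pairs of states $(q,q')$ such that some value of $D$ leads from $q$ to $q'$. Let $M$ be the monoid generated under composition by all $\tau(D)$ and $\tau(D\setminus B)$ with $D\in\mathcal{D}$. It is finite and computable.

The positions $i,j,k$ in (\ref{eq:obstruction}) cut $\pi$ into four possibly empty segments. Each segment defines an element of $M$, if we use $\tau(D\setminus B)$ at the positions in $K$ and $\tau(D)$ elsewhere. Every element of $M$ arises from some segment in this way. Whether (\ref{eq:obstruction}) holds depends only on these four elements, on the domains at $i,j,k$, and on the relative order of $i,j,k$. So there are finitely many cases to check.
\myqed

Our last result compares all automata by size, with no assumption on their values.

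\begin{corollary}\label{cor:thresholds}
Assume $\mathrm{P}\ne\mathrm{NP}$. Some DFA with $q$ states and $v$ values makes BC on \textsc{RegularGcc} \textsc{NP}-hard iff $q\ge2$ and $v\ge2$. If the columns only bound one particular value from above, such a DFA exists iff $q\ge2$, $v\ge2$ and $q+v\ge5$. The same holds for DC.
\end{corollary}
\myproof
With one value there is only one matrix to check. With one state, $L$ is $\emptyset$ or $\Sigma^*$, and the columns can be solved separately. The other cases follow from Theorem~\ref{thm:twotwo}, Corollary~\ref{cor:small} and Theorem~\ref{thm:smalleasy}. Hardness persists when we add unreachable states, or add values at the end of the order that appear in no domain.
\myqed

\section{Conclusions}

Among automata with a neutral value, the hardness found in \cite{HNW} is the general situation. Domain consistency is NP-hard for all of them, apart from an explicit family of counting rules that reduce to general factors. When the columns only bound one set of values from above and some value permutes the states, the dividing line is a decidable matroid condition. We also determined the least numbers of states, values and columns that allow hardness. We have not classified all automata without a neutral value, nor bound consistency under each prescribed order with general \textsc{Gcc} columns. Both questions are left open.

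\begin{thebibliography}{99}

\bibitem{BILST}
Barrington, D.A.M., Immerman, N., Lautemann, C., Schweikardt, N., Th\'erien, D.: First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. J. Comput. Syst. Sci. 70(2), 101--127 (2005)

\bibitem{BCFP}
Beldiceanu, N., Carlsson, M., Flener, P., Pearson, J.: On matrices, automata, and double counting in constraint programming. Constraints 18(1), 108--140 (2013)

\bibitem{Cornuejols}
Cornu\'ejols, G.: General factors of graphs. J. Combin. Theory Ser. B 45(2), 185--198 (1988)

\bibitem{Cygan}
Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlstr\"om, M.: On problems as hard as CNF-SAT. ACM Trans. Algorithms 12(3), article 41 (2016)

\bibitem{Edmonds}
Edmonds, J.: Matroid intersection. Ann. Discrete Math. 4, 39--49 (1979)

\bibitem{Feder}
Feder, T.: Fanout limitations on constraint systems. Theoret. Comput. Sci. 255, 281--293 (2001)

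\bibitem{Fenner}
Fenner, S.A.: The complexity of some regex crossword problems. arXiv:1411.5437 (2014)

\bibitem{GJ}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman (1979)

\bibitem{HNW}
de Haan, R., Narodytska, N., Walsh, T.: The \textsc{RegularGcc} matrix constraint. arXiv:1201.0564 (2012)

\bibitem{HHZ}
den Hartog, S.J.M., Hoogeveen, H., van der Zanden, T.C.: On the complexity of nurse rostering problems. Oper. Res. Lett. 51 (2023)

\bibitem{KNQW}
Katsirelos, G., Narodytska, N., Quimper, C.G., Walsh, T.: Global matrix constraints. In: Workshop on Constraint Modelling and Reformulation (2011)

\bibitem{NP}
Nie{\ss}en, F., Paschmanns, P.: The days on days off scheduling problem. arXiv:2410.23056 (2024)

\bibitem{Regin}
R\'egin, J.C.: Generalized arc consistency for global cardinality constraint. In: Proc. AAAI 1996, pp. 209--215 (1996)

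\bibitem{Schrijver}
Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)

\bibitem{SBCV}
Smet, P., Brucker, P., De Causmaecker, P., Vanden Berghe, G.: Polynomially solvable personnel rostering problems. European J. Oper. Res. 249, 67--75 (2016)

\end{thebibliography}

\end{document}
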